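# The Cost in Observations of Estimating Games under No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayes correlated equilibrium (BCE) places the same long-run restrictions on a game's primitives whether agents play an equilibrium or merely have no regret. We ask whether the two assumptions also require the same amount of data. Call a set estimator *tight* if it lies inside the approximate BCE identified set of a distribution that approximately matches each player's observed action frequencies. Consider games with $I$ players, two actions and at most two signals each, i.i.d. states that players do not foresee, and $L$ candidate parameters, where $I\le L\le 2^{2^{I-2}}$. At a fixed small tolerance and a fixed confidence level, the worst-case number of observations a tight estimator needs to cover the truth is $\Theta(\log L)$ under equilibrium and $\Theta(I+\log L)$ under no regret. The upper bounds have counterparts in all finite games. They are attained by replacing the empirical distribution with an average of the researcher's own forecasts. The usual plug-in estimator can need exponentially many observations in $I$.

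**Keywords:** Empirical Games; Bayes Correlated Equilibrium; Regret Minimization; Partial Identification; Sample Complexity.

**JEL Classification:** C1; C5; C7; D8.

## 1 Introduction

Weak behavioral assumptions are attractive when they cost little in precision. Lomys, Magnolfi, and Roncoroni (2021, hereafter LMR) show that the time average of no-regret play approaches the set of BCE predictions of the stage game. They estimate the game by collecting the parameters under which the empirical distribution of actions is an approximate prediction. In their Section 6.2, they conclude that a researcher who already uses BCE to avoid assumptions on information can drop equilibrium without losing informativeness.

This conclusion concerns limits. The environments that motivate it, such as online marketplaces, have many players and far fewer observations than action profiles. In such environments the plug-in estimator can fail for a simple reason: a distribution with $K$ atoms carries at most $\log_2K$ bits about the players' signals. In a pricing game with $I$ sellers, the estimator excludes the true parameter until $K$ is exponential in $I$, whatever the sellers do (Proposition 1).

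In this paper, we ask how many observations the *best* estimator needs, and how the answer changes when equilibrium is dropped. Throughout, games and parameter sets are finite. For the main results, states are i.i.d. and are not foreseen. We require an estimator to cover the truth and to be tight, that is, to be no larger than the approximate BCE identified set of some distribution that fits the players' action frequencies.

We proceed in two steps. First, we construct tight estimators (Theorem 1). The researcher forecasts each action profile from the preceding ones and plugs in the average forecast. With boundedly many actions and signals per player and $L\ge I$ parameters, this takes $O(\log L)$ observations under equilibrium and $O(I+\log L)$ under no regret, at fixed tolerance and confidence.

Second, we show that the extra term is unavoidable (Theorem 2). There are classes of binary-action games with $O(K)$ players and $O(K)$ parameters in which regret is zero at every date, and yet every valid estimator based on $K$ observations is larger, in expectation, than all the identified sets that fit the data. The ratio can be any prescribed constant. The obstacle is that no-regret players may accumulate slack in their incentive constraints, hidden from the researcher, and use it later.

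Together, the two steps determine the worst-case cost of dropping equilibrium (Corollary 1). When the number of parameter values is polynomial in $I$, the required sample size rises from order $\log I$ to order $I$. When it is exponential in $I$, as with a separate parameter for each player, the order is unchanged. By contrast, the weaker guarantee of lying in LMR's outer recoverable set needs only $O(\log L)$ observations even under no regret (Proposition 2).

### 1.1 Related Literature

Estimation under no regret goes back to Nekipelov, Syrgkanis, and Tardos (2015). Lomys and Magnolfi (2024) develop LMR's approach using coarse equilibria and the convergence rates of learning algorithms. Magnolfi and Roncoroni (2023) and Syrgkanis, Tamer, and Ziani (2018) estimate games under BCE (Bergemann and Morris, 2016) from equilibrium data; the latter include finite-sample methods. Kaido and Zhang (2019) and Li and Henry (2026) give finite-sample tests for incomplete models that restrict each observation separately. No regret restricts only a sum across observations, and we measure the cost of that difference. Babichenko, Barman, and Peretz (2017) show that, under complete information, logarithmically many draws in the number of players from a correlated equilibrium form an approximate one. Proposition 1 shows that this fails with private signals.

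Our tools have several sources. Transport duality enters partial identification with Galichon and Henry (2011). Lemma 2 is a version of the forecasting arguments of Blackwell (1956), Foster and Vohra (1998), and Vovk, Takemura, and Shafer (2005). Parts 2 and 4 of Theorem 1 are close to improper hypothesis selection (Bousquet, Kane, and Moran, 2019; Bousquet et al., 2021), where exponential weights have recently been used by Kale, Shaeiri, and Talwar (2026) and Aamand et al. (2026). We claim no novelty for part 4. That literature works with i.i.d. observations, which no-regret play need not provide. The lower bound borrows secret sharing from Shamir (1979), and the idea of hiding information by encryption from Hardt and Ullman (2014). To our knowledge, part 3 of Theorem 1, Theorem 2, and the resulting comparison are new.

### 1.2 Road Map

Section 2 sets out the model and the question. Section 3 constructs the estimators, and Section 4 gives the lower bounds. Section 5 treats weaker guarantees and weaker data. Section 6 concludes. All proofs are in the Appendix.

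## 2 Model

### 2.1 Basic Setup

Players $i=1,\dots,I$ have finite action sets $A_i$ and finite signal sets $T_i$, with products $A$ and $T$. Payoff states lie in a finite set $\Theta$. We write $x=(t,\theta)\in X:=T\times\Theta$. Each parameter $\lambda$ in a finite set $\Lambda$ specifies a distribution $P_\lambda\in\Delta(X)$ and payoffs $u_i^\lambda:A\times\Theta\to[0,1]$. We write $q\cdot f$ for the expectation of $f$ under $q$, and $\mathrm{TV}$ for total variation distance. The *oscillation* of a function is its maximum minus its minimum.

A *deviation* is a player $i$ and a map $\varphi:T_i\times A_i\to A_i$. Its gain is

$$r^\lambda_{i,\varphi}(a,x):=u^\lambda_i\big((\varphi(t_i,a_i),a_{-i}),\theta\big)-u^\lambda_i(a,\theta).$$

For $\nu\in\Delta(A\times X)$ and $q\in\Delta(A)$, let

$$\mathrm{Reg}_\lambda(\nu):=\max_{i,\varphi}\ \nu\cdot r^\lambda_{i,\varphi},\qquad G_\lambda(q):=\min_{\nu\in\Pi(q,P_\lambda)}\mathrm{Reg}_\lambda(\nu),$$

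where $\Pi(q,P_\lambda)$ is the set of distributions with marginals $q$ and $P_\lambda$. The $\varepsilon$-BCE predictions of $\lambda$ and the identified set of $q$ are

$$Q(\lambda;\varepsilon):=\{q:G_\lambda(q)\le\varepsilon\},\qquad \Lambda(q;\varepsilon):=\{\lambda:G_\lambda(q)\le\varepsilon\}.$$

LMR bound each regret separately. We bound each player's total across signals and actions. With two actions and two signals, this total is at most four times the largest separate regret.

Play under the true parameter $\lambda_0\in\Lambda$ generates a sequence $(a^n,x^n)_{n\ge1}$. Let $Z^K$ be the empirical distribution of its first $K$ terms, $q^K$ the marginal of $Z^K$ on $A$, and $R^K:=\mathrm{Reg}_{\lambda_0}(Z^K)$ the realized regret.

**Assumption 1.** *For every $n$, $x^n$ has distribution $P_{\lambda_0}$ and is independent of $(a^1,x^1,\dots,a^{n-1},x^{n-1})$.*

States are also i.i.d. in LMR's simulations and application. Assumption 1 does not restrict how $a^n$ depends on the past or on $x^n$. As in LMR, players may know more than their signals.

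### 2.2 Econometric Problem

The researcher observes $(a^1,\dots,a^K)$ and reports a set $\hat\Lambda\subseteq\Lambda$. Fix $\varepsilon\ge0$, a tolerance $\delta\in(0,1)$, and $\alpha\in(0,1)$.

**Definition 1** (Coverage). *An estimator $\hat\Lambda$ covers:*

1. *under no regret if $\mathbb P(R^K\le\varepsilon\text{ and }\lambda_0\notin\hat\Lambda)\le\alpha$ for every $\lambda_0$ and every process satisfying Assumption 1;*
2. *under equilibrium if $\mathbb P(\lambda_0\notin\hat\Lambda)\le\alpha$ for every $\lambda_0$ and every process in which the distribution of each $a^n$, conditional on past actions, lies in $Q(\lambda_0;\varepsilon)$.*

The second notion allows a different, history-dependent equilibrium in each period. Since $\hat\Lambda=\Lambda$ always covers, we also need a standard of informativeness. Say that $q$ *fits* the sample if, for every $i$ and $a_i$, the probabilities of $a_i$ under $q$ and $q^K$ differ by at most $\delta$.

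**Definition 2** (Tightness). *An estimator is tight if, for every sample, there is a $q$ that fits it and satisfies $\hat\Lambda\subseteq\Lambda(q;\varepsilon+\delta)$.*

A tight estimator inherits every upper bound on size or width that holds for the identified sets that fit the data. LMR's plug-in estimator $\Lambda(q^K;\varepsilon+\delta)$ is tight. Under complete information, $G_{\lambda_0}(q^K)=R^K$, so it also covers under no regret for every $K$. Any difficulty therefore comes from the latent states.

### 2.3 Illustration: A Many-Seller Pricing Game

Take LMR's pricing game with $I$ sellers and market size $I$. Prices lie in $\{3,10\}$, and seller $i$'s demand is $Ie^{-p_i/3}/(1+\sum_je^{-p_j/3})$. Suppose that true costs are private, independent, and uniform on $\{0,6\}$.

Whatever its rivals do, a low-cost seller gains at least $0.4$ by charging 3 rather than 10, and a high-cost seller gains at least $0.4$ by doing the opposite. Profits lie in $[-31,31]$. After rescaling payoffs, the next result thus applies with a $\gamma$ that does not depend on $I$. Let $H_2$ denote binary entropy in bits.

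**Proposition 1** (The Plug-in Estimator). *Let $A_i=T_i=\{0,1\}$. Suppose that, under $\lambda_0$, signals are independent and uniform, and action $t_i$ always pays player $i$ at least $\gamma>0$ more than the other action. If $\varepsilon'\le\gamma/2$, then for every sample,*

$$\lambda_0\in\Lambda(q^K;\varepsilon')\quad\Longrightarrow\quad K\ge2^{I(1-H_2(\varepsilon'/\gamma))}.$$

The bound holds even if every seller plays its dominant strategy from the first period. It is unrelated to the speed of learning.

## 3 Estimation from Forecasts

We first express $G_\lambda$ through linear tests. We then build a distribution that the tests cannot use to reject the truth.

### 3.1 Certificates

Let $\mathcal C_\lambda$ be the convex hull of the gains $r^\lambda_{i,\varphi}$. Call $f:A\to[-3,3]$ a *certificate* for $c\in\mathcal C_\lambda$ if there is $g:X\to\mathbb R$ such that $f$ and $g$ have oscillation at most 2, $P_\lambda\cdot g=0$, and

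$$f(a)\le c(a,x)+g(x)\quad\text{for all }(a,x).\tag{1}$$

Let $\mathcal F(\lambda,c)$ be the set of certificates for $c$, and let $\mathcal F(\lambda):=\bigcup_{c\in\mathcal C_\lambda}\mathcal F(\lambda,c)$. We fix one such $g$ for each certificate. Finally, let $D:=\sum_i|T_i||A_i|^2$.

**Lemma 1** (Duality). *The sets $\mathcal F(\lambda,c)$ and $\mathcal F(\lambda)$ are nonempty, compact, and convex, and $G_\lambda(q)=\max_{f\in\mathcal F(\lambda)}q\cdot f$. Moreover, there is $\mathcal C'_\lambda\subseteq\mathcal C_\lambda$ with at most $(7/\delta)^D$ elements such that, for all $q$,*

$$G_\lambda(q)\le\max_{c\in\mathcal C'_\lambda}\ \max_{f\in\mathcal F(\lambda,c)}q\cdot f+\delta/3.$$

Under equilibrium, every certificate in $\mathcal F(\lambda_0)$ has conditional mean at most $\varepsilon$ in every period. No regret gives only

$$\frac1K\sum_{n=1}^Kc(a^n,x^n)\le R^K\quad\text{for each }c\in\mathcal C_{\lambda_0}.\tag{2}$$

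To use (2), the researcher may vary $f$ and $g$ over time but must hold $c$ fixed. She therefore needs a separate test for each $c$, which is the source of the extra observations.

### 3.2 The Average Forecast

A *test* is a nonempty compact convex set of functions on $A$, each with oscillation at most 2. Take a list of $N\ge2$ tests $\mathcal F_e$, and write $F_e(q):=\max_{f\in\mathcal F_e}q\cdot f$.

**Definition 3** (Average Forecast). *Let $\eta:=\sqrt{\ln N/(2K)}$. In each period $n=1,\dots,K$:*

1. *Set probability weights $w_e^n\propto\exp\big(\eta\sum_{n'<n}b_e^{n'}\big)$.*
2. *By a fixed rule, choose a saddle point $(p^n,(f_e^n)_e)$ of $\sum_ew_e^n\,p\cdot f_e$, where $p\in\Delta(A)$ minimizes and the $f_e\in\mathcal F_e$ maximize.*
3. *Read $a^n$ and record the errors $b_e^n:=p^n\cdot f_e^n-f_e^n(a^n)$.*

*The average forecast is $\hat q:=\frac1K\sum_np^n$.*

The functions $f_e^n$ depend only on $a^1,\dots,a^{n-1}$.

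**Lemma 2** (Forecasting Bound). *For every sample and every $e$,*

$$F_e(\hat q)\le\frac1K\sum_{n=1}^Kf_e^n(a^n)+\sqrt{\frac{8\ln N}{K}}.$$

### 3.3 Coverage

Let $\mathcal M$ be a finite set of moments $\zeta:A\to[0,1]$ that includes the indicator of each action of each player. Let $\mathcal P\subseteq\Delta(A)$ be a finite, possibly empty, set of candidate distributions of play. We use two lists of tests:

- The *equilibrium list* contains $\mathcal F(\lambda)$ for each $\lambda\in\Lambda$.
- The *no-regret list* contains $\mathcal F(\lambda,c)$ for each $\lambda\in\Lambda$ and $c\in\mathcal C'_\lambda$.

Both lists also contain $\{\zeta\}$ and $\{-\zeta\}$ for each $\zeta\in\mathcal M$, and $\{\xi-p\cdot\xi:\xi\in[0,1]^A\}$ for each $p\in\mathcal P$. Their lengths are at most

$$|\Lambda|+2|\mathcal M|+|\mathcal P|\qquad\text{and}\qquad|\Lambda|(7/\delta)^D+2|\mathcal M|+|\mathcal P|,$$

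respectively.

**Theorem 1** (Properties of the Average Forecast). *Compute $\hat q$ from either list, let $N$ be the length of that list, and let $\hat\Lambda:=\Lambda(\hat q;\varepsilon+\delta)$. Suppose $K\ge72\,\delta^{-2}\ln(N/\alpha)$.*

1. *For every sample, $|\hat q\cdot\zeta-q^K\cdot\zeta|\le\delta$ for all $\zeta\in\mathcal M$. Hence $\hat\Lambda$ is tight.*
2. *With the equilibrium list, $\hat\Lambda$ covers under equilibrium.*
3. *With the no-regret list and under Assumption 1, $G_{\lambda_0}(\hat q)\le R^K+\delta$ with probability at least $1-\alpha$. Hence $\hat\Lambda$ covers under no regret.*
4. *If actions are i.i.d. from $q_0$ and $\mathcal P\ne\emptyset$, then $\mathrm{TV}(\hat q,q_0)\le2\min_{p\in\mathcal P}\mathrm{TV}(q_0,p)+\delta$ with probability at least $1-\alpha$.*

With the smallest $\mathcal M$ and $\mathcal P=\emptyset$, coverage under no regret takes

$$K=O\!\left(\frac{\ln(|\Lambda|/\alpha)+D\ln(7/\delta)}{\delta^2}\right)$$

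observations, whatever the number of payoff states. Since $\hat q$ does not depend on $\varepsilon$, the researcher can profile the estimate over $\varepsilon$, as LMR do.

### 3.4 Illustration: A Many-Seller Pricing Game

Let each seller's probability of a high cost range over a fixed finite grid that includes $1/2$. Then $D=8I$ and $\ln|\Lambda|=O(I)$. At fixed $\delta$ and $\alpha$, the average forecast covers under no regret with $O(I)$ observations. For $\varepsilon+\delta<\gamma/2$, the plug-in estimator needs $2^{\Omega(I)}$.

We can also let $\mathcal P$ consist of the product distributions whose marginals lie on a grid of mesh at most $\delta/I$. Then $O(I\log I)$ observations suffice. Coverage still holds under all no-regret play. If sellers in fact repeat a Bayes Nash equilibrium with price distribution $q_0$, part 4 gives $\mathrm{TV}(\hat q,q_0)\le3\delta$. By Lemma 1, each $G_\lambda$ is 2-Lipschitz in total variation. Thus, with probability at least $1-\alpha$, we have $\hat\Lambda\subseteq\Lambda(q_0;\varepsilon+7\delta)$, and the population set is nearly attained.

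## 4 The Cost of Dropping Equilibrium

Throughout this section, $\varepsilon=0$ and $\delta=1/100$.

### 4.1 A Lower Bound for All Estimators

The next theorem does not assume that the estimator is tight or has any particular form.

**Theorem 2** (Lower Bound under No Regret). *For every $\rho\ge1$ there is a constant $C_\rho$ with the following property. For every even $K\ge2$, there are a class of games, a number $B>0$, and one process of play for each $\lambda_0\in\Lambda$, such that:*

1. *There are at most $C_\rho K$ parameters and at most $C_\rho K$ players. Each player has two actions and a single signal.*
2. *Each process satisfies Assumption 1 and has $R^n=0$ for all $n$.*
3. *If $q$ fits a sample of length $K$ generated by any of these processes, then $|\Lambda(q;\delta)|\le B$.*
4. *If an estimator based on $K$ observations contains $\lambda_0$ with probability at least $1-\alpha$ under each process, then its expected size is at least $(1-\alpha)\rho B$ under one of them.*

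In the construction, the first half of play builds up slack in a set of incentive constraints. A hidden key determines which constraints these are. The actions also report the inner product of the key with a random vector of dimension $K/2+1$. The second half uses up the slack by announcing a list of keys, one for each value of a component of $\lambda$.

Because $K/2$ vectors always lie in a hyperplane, the players can choose the list so that every key on it agrees with the earlier reports. The sample then says nothing about that component. In a BCE, however, the random vector has its full distribution, so two different keys cannot both agree with the reports. A second component of $\lambda$ prevents the researcher from reconciling the keys by spreading $q$ over many announcements.

### 4.2 Worst-Case Sample Sizes

Set $\alpha=1/4$. Consider all classes of games with at most $I$ players, two actions and at most two signals per player, and at most $L$ parameters. Let $K_{\rm nr}(I,L)$ be the smallest sample size from which on every such class admits a tight estimator that covers under no regret. Define $K_{\rm eq}(I,L)$ in the same way for coverage under equilibrium.

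**Corollary 1** (The Cost of No Regret). *For all sufficiently large $I$ and all $L$ with $I\le L\le2^{2^{I-2}}$,*

$$K_{\rm eq}(I,L)=\Theta(\log L)\qquad\text{and}\qquad K_{\rm nr}(I,L)=\Theta(I+\log L),$$

*where the implied constants are absolute.*

Note that the equilibrium benchmark already allows unknown information and arbitrary history-dependent selection. The term $I$ arises when incentives hold only on average over time.

## 5 Additional Results and Discussion

The estimators in this section use only $q^K$, which is LMR's dataset D2. They also allow dependent or foreseen states. Here, coverage under no regret is understood with the following in place of Assumption 1.

**Assumption 2.** *For a known $\tau\ge1$, every $g$ with $P_{\lambda_0}\cdot g=0$ and oscillation at most 2 satisfies $\mathbb P\big(\frac1K\sum_ng(x^n)>z\big)\le e^{-Kz^2/(2\tau)}$ for all $z>0$.*

By Hoeffding's inequality, i.i.d. states satisfy this with $\tau=1$.

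### 5.1 The Outer Recoverable Set

LMR's outer recoverable set $\Lambda^{OR}(\lambda_0;\varepsilon')$ consists of the parameters that share an $\varepsilon'$-BCE prediction with $\lambda_0$. Lying in it is a pairwise requirement, and pairwise testing in the manner of Le Cam (1973) and Birgé (1983) suffices.

**Proposition 2** (Pairwise Compatibility). *Under Assumption 2, if $K\ge2\tau\delta^{-2}\ln(|\Lambda|/\alpha)$, there is an estimator based on $q^K$ that covers under no regret and in which any two elements share an $(\varepsilon+\delta)$-BCE prediction. Whenever it contains $\lambda_0$, it is contained in $\Lambda^{OR}(\lambda_0;\varepsilon+\delta)$.*

Thus the worst-case diameter of the estimate can be controlled with a sample size that does not depend on $I$. Theorem 2 shows that its size cannot.

### 5.2 Data without Timing

The average forecast uses the order of play. Without it, tightness is still attainable by an iterative fit of the kind used by Hardt and Rothblum (2010) and Bousquet, Kane, and Moran (2019).

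**Proposition 3** (Tightness without Timing). *Let $N:=|\Lambda|+2|\mathcal M|$ and $J:=\lceil8\delta^{-2}\ln|A|\rceil$. Under Assumption 2, if*

$$K\ge8\tau\delta^{-2}\big[J\ln(N+1)+\ln(1/\alpha)\big],$$

*there is a tight estimator based on $q^K$ that covers under no regret.*

With binary actions and $L\ge I$, the bound is $O(I\log L)$ at fixed $\delta$, $\alpha$, and $\tau$. We do not know whether this product is necessary.

### 5.3 Scope

The lower bounds are worst-case statements. They use artificial games with indifferent players, and we do not claim them for pricing games. The upper bounds concern observations rather than computation: like LMR's program, ours can have size exponential in $I$.

All results also hold for external regret and coarse equilibria. The upper bounds allow any fixed subset of the deviations, and the lower bounds use only deviations that ignore the player's own action.

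## 6 Conclusion

No regret and equilibrium lead to the same BCE restrictions but have different data requirements. In the binary games of Corollary 1, dropping equilibrium adds a term proportional to the number of players to the worst-case sample size, and averaging forecasts attains this order. Two questions remain open: whether the added term is needed in standard oligopoly models, and whether tight estimators for such models can be computed in time polynomial in the number of firms.

## A Proofs for Sections 2 and 3

We use two standard inequalities. *Hoeffding's lemma:* if $Y$ lies in an interval of length $w$, then $\ln\mathbb Ee^{\eta Y}\le\eta\mathbb EY+\eta^2w^2/8$. *Azuma–Hoeffding:* if each $Y^n$, given the past, has mean at most zero and lies in an interval of length 2, then $\mathbb P(\frac1K\sum_nY^n>z)\le e^{-Kz^2/2}$.

### A.1 Proof of Proposition 1

Take $\nu\in\Pi(q^K,P_{\lambda_0})$ with $\mathrm{Reg}_{\lambda_0}(\nu)\le\varepsilon'$. The deviation $\varphi(t_i,a_i)=t_i$ gains at least $\gamma\,\nu(a_i\ne t_i)$. Hence $\nu(a_i\ne t_i)\le\varepsilon'/\gamma\le1/2$. Under $\nu$, the profile $a$ takes at most $K$ values. Shannon entropies therefore satisfy

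$$I=H(t)\le H(a)+\sum_iH(t_i\mid a_i)\le\log_2K+I\,H_2(\varepsilon'/\gamma).\qquad\blacksquare$$

### A.2 Proof of Lemma 1

The conditions on $(c,f,g)$ define a polytope, which is bounded because they imply $|g|\le2$. Both sets of certificates are projections of this polytope or of a section of it, so they are compact and convex.

Let $V_c(q):=\min_{\nu\in\Pi(q,P_\lambda)}\nu\cdot c$. By linear programming duality, $V_c(q)$ is the maximum of $q\cdot f-P_\lambda\cdot g$ subject to (1). Start from an optimal pair. Replace $g$ by $\max_a[f(a)-c(a,\cdot)]$, and then $f$ by $\min_x[c(\cdot,x)+g(x)]$. These replacements preserve (1) and do not lower the objective. Since $|c|\le1$, both functions now have oscillation at most 2.

Subtract $P_\lambda\cdot g$ from both. Then $|g|\le2$ and $|f|\le3$, so $f$ is a certificate. It follows that $V_c(q)=\max_{f\in\mathcal F(\lambda,c)}q\cdot f$. By the minimax theorem, $G_\lambda(q)=\max_{c\in\mathcal C_\lambda}V_c(q)$, which proves the first formula.

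Each gain is a sum of functions obtained by fixing $i$, $t_i$, $a_i$, and a replacement action. There are $D$ such functions. Thus $\mathcal C_\lambda$ lies in the sup-norm unit ball of a space of dimension at most $D$. Let $\mathcal C'_\lambda$ be a maximal $(\delta/3)$-separated subset. Comparing volumes gives $|\mathcal C'_\lambda|\le(1+6/\delta)^D\le(7/\delta)^D$. Every $c$ is within $\delta/3$ of this subset, and $|V_c-V_{c'}|\le\|c-c'\|_\infty$. ∎

### A.3 Proof of Lemma 2

A saddle point exists because the objective is bilinear on compact convex sets. Since all weights are positive, $p^n\cdot f_e^n=F_e(p^n)$ for each $e$. Since $p^n$ is a minimizer, $\sum_ew_e^nb_e^n\le0$ whatever $a^n$ is.

As $|b_e^n|\le2$, Hoeffding's lemma gives $\sum_ew_e^ne^{\eta b_e^n}\le e^{2\eta^2}$. Multiplying over $n$, we obtain $\sum_e\exp(\eta\sum_nb_e^n)\le Ne^{2\eta^2K}$. Hence, for each $e$,

$$\sum_nb_e^n\le\frac{\ln N}{\eta}+2\eta K=\sqrt{8K\ln N}.$$

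By convexity, $F_e(\hat q)\le\frac1K\sum_nF_e(p^n)=\frac1K\sum_n[f_e^n(a^n)+b_e^n]$. ∎

### A.4 Proof of Theorem 1

The condition on $K$ makes the last term in Lemma 2 at most $\delta/3$. It also makes the Azuma–Hoeffding bound at $z=\delta/3$ at most $\alpha/N$.

**Proof of part 1.** Apply Lemma 2 to $\{\zeta\}$ and $\{-\zeta\}$. ∎

**Proof of part 2.** Take the test $\mathcal F(\lambda_0)$. By Lemma 1, $f_e^n(a^n)$ has mean at most $\varepsilon$ given past actions. Its time average is therefore at most $\varepsilon+\delta/3$ with probability at least $1-\alpha$. Lemma 2 then gives $G_{\lambda_0}(\hat q)\le\varepsilon+2\delta/3$. ∎

**Proof of part 3.** Fix $c\in\mathcal C'_{\lambda_0}$ and take the test $\mathcal F(\lambda_0,c)$. Let $g^n$ accompany $f_e^n$ in (1). By Lemma 2, (1), and (2),

$$F_e(\hat q)\le R^K+\frac1K\sum_ng^n(x^n)+\frac\delta3.$$

The function $g^n$ is determined by past actions. By Assumption 1, $g^n(x^n)$ has conditional mean zero. The middle term thus exceeds $\delta/3$ with probability at most $\alpha/N$. By a union bound, $F_e(\hat q)\le R^K+2\delta/3$ for all these tests with probability at least $1-\alpha$. Lemma 1 completes the proof. ∎

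**Proof of part 4.** Let $p\in\mathcal P$ be closest to $q_0$. Its test has $F_e(q)=\mathrm{TV}(q,p)$, and $f_e^n(a^n)$ has conditional mean at most $\mathrm{TV}(q_0,p)$. As in part 2, $\mathrm{TV}(\hat q,p)\le\mathrm{TV}(q_0,p)+2\delta/3$ with probability at least $1-\alpha$. Now use the triangle inequality. ∎

## B Proofs for Section 4

Both constructions use two kinds of binary-action players, each with a single signal.

*Workers* have constant payoffs, and their actions jointly encode a message. In the processes below they observe the current state. Making the state their signal would change no set $Q(\lambda;\varepsilon)$.

An *auditor* is described by a function $y\in[-1,1]$ of the workers' actions and the state. It earns $1/2$ if it passes and $(1+y)/2$ if it objects. Always objecting gains $\frac12\,\nu\cdot(y\,\mathbb 1\{\text{pass}\})$. Hence,

$$\mathrm{Reg}_\lambda(\nu)\le\delta\ \text{ and }\ \nu(\text{object})\le\delta\quad\Longrightarrow\quad\nu\cdot y\le3\delta=0.03.\tag{3}$$

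### B.1 Proof of Theorem 2

Let $s\ge\max\{128,20\rho\}$ be a power of two, and let $\mathbb F$ be the field with $s$ elements. Set

$$d:=K/2+1,\qquad m:=\lceil(2d+2)s^2\ln s\rceil,\qquad B:=20m.$$

**A code.** A *message* is $\mu=(\mu_1,\mu_2,\mu_3)\in\mathbb F^d\times\mathbb F^d\times\mathbb F$. Given maps $C_1,\dots,C_m:\mathbb F^d\times\mathbb F^d\to\mathbb F$, let $W_j(\mu):=C_j(\mu_1,\mu_2)+\mu_3$. We choose the maps so that

$$\#\{j:W_j(\mu)=W_j(\mu')\}\le2m/s\quad\text{whenever }\mu\ne\mu'.\tag{4}$$

To see that this is possible, draw all their values independently and uniformly. Messages that differ only in $\mu_3$ never agree. For any other pair, the count in (4) is binomial with parameters $m$ and $1/s$. By Hoeffding's inequality, it exceeds $2m/s$ with probability at most $e^{-2m/s^2}\le s^{-4d-4}$. There are at most $s^{4d+2}$ pairs, so some choice satisfies (4).

**The games.** The state $\theta=(\theta_1,\theta_2)$ is uniform on $\mathbb F^d\times\mathbb F^d$. A parameter is $\lambda=(h,j,v)\in\mathbb F\times\{1,\dots,m\}\times\mathbb F$. One worker chooses a mode, *save* or *spend*. Another $(2d+1)\log_2s$ workers encode a message $\mu$. Under $\lambda$, the *key* $k\in\mathbb F^d$ and the *legal* outcomes are as follows.

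| Mode | Key | The outcome is legal if |
|---|---|---|
| save | $k=\mu_1-\theta_1$ | $\mu_2=\theta_2$ and $\mu_3=\langle k,\theta_2\rangle$ |
| spend | $k=\mu_1+h\mu_2$ | $\mu_2\ne0$ and $W_j(\mu)=v$ |

Here $\langle\cdot,\cdot\rangle$ is the standard bilinear form. One auditor has $y=\mathbb 1\{\text{illegal}\}$. For each $(\ell,\beta)\in\{1,\dots,m\}\times\mathbb F$, there is also an auditor with

$$y_{\ell\beta}=\big(\mathbb 1\{\text{spend}\}-\mathbb 1\{\text{save}\}\big)\,\mathbb 1\{W_\ell(k,0,0)=\beta\}.$$

There are $2+(2d+1)\log_2s+sm$ players and $s^2m$ parameters. This proves part 1.

**The processes.** Fix $\lambda_0=(h,j,v)$. Auditors always pass. The workers draw a uniform $\kappa\in\mathbb F^d$, independently of the states.

In periods $n=1,\dots,d-1$, they save and send $(\kappa+\theta_1^n,\ \theta_2^n,\ \langle\kappa,\theta_2^n\rangle)$. They then let $\bar\mu_2$ be the first nonzero vector, in a fixed order, that is orthogonal to $\theta_2^1,\dots,\theta_2^{d-1}$. Such a vector exists because there are only $d-1$ equations. They set

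$$\bar\mu_1:=\kappa-h\bar\mu_2,\qquad\bar\mu_3:=v-C_j(\bar\mu_1,\bar\mu_2).$$

In periods $d,\dots,K$, they spend and send $\bar\mu$. Afterwards they repeat this $K$-period procedure.

Assumption 1 holds, every outcome is legal, and the key always equals $\kappa$. At no date have there been more spending periods than saving periods. Hence every auditor's cumulative $y$ is at most zero at every date, and $R^n=0$ for all $n$. This proves part 2.

**Identified sets are small.** Let $q$ fit a sample from one of these processes. Then each auditor objects with probability at most $0.01$, and each mode has probability in $[0.49,0.51]$. Let $S:=\Lambda(q;\delta)$. For each $\lambda\in S$, choose $\nu_\lambda\in\Pi(q,P_\lambda)$ with regret at most $\delta$. By (3), $\nu_\lambda(\text{illegal})\le0.03$.

Let $\pi$ be the distribution of $\mu$ under $q$, conditional on spending. For each $(h,j,v)\in S$,

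$$\pi\big(\mu_2\ne0,\ W_j(\mu)=v\big)\ge1-0.03/0.49>0.93.\tag{5}$$

Thus each $j$ appears in $S$ with at most one $v$. Let $\mathcal J$ be the set of $j$ that appear. If $|\mathcal J|\le20m/s$, then $|S|\le s|\mathcal J|\le B$. Suppose instead that $|\mathcal J|>20m/s$.

Draw $\mu$ and $\mu'$ independently from $\pi$. By (5), $W_j(\mu)=W_j(\mu')$ with probability at least $0.93^2>0.86$ for each $j\in\mathcal J$. Averaging over $\mathcal J$ and using (4) gives $0.86\le\mathbb P(\mu=\mu')+0.1$. Hence some $\mu^*$ has $\pi(\mu^*)\ge0.76$. By (5), $\mu_2^*\ne0$. Moreover, $q(\text{spend},\mu^*)\ge0.49\times0.76>0.37$.

Let $k_h:=\mu_1^*+h\mu_2^*$, and fix $\lambda=(h,j,v)\in S$. For each $\ell$, apply (3) to the auditor $(\ell,W_\ell(k_h,0,0))$ to get

$$\nu_\lambda\big(\text{save},\ W_\ell(k,0,0)=W_\ell(k_h,0,0)\big)\ge0.37-0.03=0.34.$$

Averaging over $\ell$ and using (4), we obtain $\nu_\lambda(\text{save},\ k=k_h)\ge0.34-2/s\ge0.32$. Now discard illegal outcomes. The event

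$$E_h:=\{\text{save},\ \mu_3=\langle k_h,\mu_2\rangle\},$$

which depends only on actions, then has $q(E_h)\ge0.29$.

Suppose that two values $h\ne h'$ appear in $S$. On $E_h\cap E_{h'}$ we have $\langle\mu_2^*,\mu_2\rangle=0$. A legal saving outcome has $\mu_2=\theta_2$, and $\langle\mu_2^*,\theta_2\rangle=0$ has probability $1/s$ under $\nu_\lambda$. Hence $q(E_h\cap E_{h'})\le0.03+1/s\le0.04$. It follows that

$$q(\text{save})\ge0.29+0.29-0.04>0.51,$$

a contradiction. So only one $h$ appears, and $|S|\le m\le B$. This proves part 3.

**Valid estimates are large.** Draw $\lambda_0$ uniformly. In saving periods, $\langle\kappa,\theta_2^n\rangle=\langle\bar\mu_1,\theta_2^n\rangle$. Also, $\bar\mu_2$ is a function of the vectors $\theta_2^n$. The sample is therefore a function, not depending on $\lambda_0$, of

$$U:=\big(\bar\mu_1,\ \bar\mu_3,\ (\kappa+\theta_1^n,\theta_2^n)_{n<d}\big).$$

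For fixed $(h,j)$, the map from $(\kappa,v,(\theta^n)_{n<d})$ to $U$ is a bijection between copies of the same finite set. So $U$ is uniform, whatever $(h,j)$ is.

Conditional on the sample, $(h,j)$ is thus uniform and $v=W_j(\bar\mu)$. That is, $\lambda_0$ is uniform on a set of $sm$ parameters. For any estimator, randomized or not, with the stated coverage,

$$1-\alpha\le\mathbb P(\lambda_0\in\hat\Lambda)\le\frac{\mathbb E|\hat\Lambda|}{sm}.$$

Since $sm\ge\rho B$ and the expectation averages over the processes, part 4 follows. ∎

### B.2 Proof of Corollary 1

**Upper bounds.** Apply Theorem 1 with $\mathcal P=\emptyset$, $|\mathcal M|\le2I\le2L$, and $D\le8I$.

**The term $I$.** Apply Theorem 2 with $\rho=2$ and the largest even $K\le I/C_2$. A tight estimator has size at most $B$ on the samples concerned. Coverage under no regret requires an expected size of at least $3B/2$. Hence $K_{\rm nr}(I,L)>K$.

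**The term $\log L$.** Let $M$ be the largest power of two with $2^M\le L$. Let $\theta$ be uniform on $\{1,\dots,M\}$, and let $\Lambda=\{0,1\}^M$. Workers encode $(z,\beta)\in\{1,\dots,M\}\times\{0,1\}$. An outcome is legal if $z=\theta$ and $\beta=\lambda_\theta$. One auditor has $y=\mathbb 1\{\text{illegal}\}$. There are $\log_2M+2\le I$ players.

Let the workers always act legally and the auditor always pass. This process satisfies Assumption 1, is an equilibrium in every period, and has zero regret.

Suppose that $q$ fits the sample and $\lambda,\lambda'\in\Lambda(q;\delta)$. By (3), $q(\lambda_z\ne\lambda'_z)\le0.06$. Under the coupling that rationalizes $\lambda$, we have $z\ne\theta$ with probability at most $0.03$. Hence $\lambda$ and $\lambda'$ differ in at most $0.09M$ coordinates. By the entropy bound on Hamming balls, a tight estimator has at most $2^{H_2(0.09)M}\le2^{M/2}$ elements.

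If $\lambda_0$ is uniform, its posterior after $K$ observations is uniform on at least $2^{M-K}$ parameters. A tight estimator thus contains $\lambda_0$ with probability at most $2^{K-M/2}$, which is at most $1/2$ for $K\le M/2-1$. Since $M>\frac12\log_2L$, both sample sizes are $\Omega(\log L)$. ∎

## C Proofs for Section 5

By (1) and (2), every $f\in\mathcal F(\lambda_0)$ and its companion $g$ satisfy

$$q^K\cdot f\le R^K+\frac1K\sum_ng(x^n).\tag{6}$$

### C.1 Proof of Proposition 2

Consider a pair $\{\lambda,\lambda'\}$ with no common $(\varepsilon+\delta)$-BCE prediction. Then $\min_q\max\{G_\lambda(q),G_{\lambda'}(q)\}>\varepsilon+\delta$. Apply Lemma 1 and the minimax theorem on the convex hull of $\mathcal F(\lambda)\cup\mathcal F(\lambda')$. We obtain $f\in\mathcal F(\lambda)$, $f'\in\mathcal F(\lambda')$, and $w\in[0,1]$ such that

$$wf(a)+(1-w)f'(a)>\varepsilon+\delta\quad\text{for all }a.$$

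Fix these certificates in advance for every such pair. Reject $\lambda$ if $q^K\cdot f>\varepsilon+\delta$ for one of its certificates. At least one member of each such pair is rejected.

If $R^K\le\varepsilon$ and $\lambda_0$ is rejected, then by (6) one of fewer than $|\Lambda|$ fixed functions $g$ has time average above $\delta$. This has probability at most $|\Lambda|e^{-K\delta^2/(2\tau)}\le\alpha$. ∎

### C.2 Proof of Proposition 3

Use the equilibrium list with $\mathcal P=\emptyset$. For each test $e$ and each $p\in\Delta(A)$, fix a maximizer $f_{e,p}$ attaining $F_e(p)$.

Start from the uniform $p$. While some $e$ has $(p-q^K)\cdot f_{e,p}>\delta/2$, replace $p$ by the distribution proportional to $p\,\exp(-\delta f_{e,p}/2)$. By Hoeffding's lemma, each step lowers the relative entropy $\mathrm{KL}(q^K\|p)$ by at least $\delta^2/4-\delta^2/8=\delta^2/8$. This quantity is nonnegative and starts at most at $\ln|A|$, so there are at most $J$ steps.

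Let $\hat q$ be the final distribution and report $\Lambda(\hat q;\varepsilon+\delta)$. The stopping rule implies that $\hat q$ fits the sample, so the estimator is tight. By (6), it also implies

$$G_{\lambda_0}(\hat q)\le R^K+\frac1K\sum_ng(x^n)+\frac\delta2,$$

where $g$ accompanies the maximizer for $\mathcal F(\lambda_0)$ at $\hat q$.

The distribution $\hat q$ is determined by the sequence of tests used. Hence $g$ belongs to a set of at most $(N+1)^J$ functions fixed in advance. The probability that any of them has time average above $\delta/2$ is at most $(N+1)^Je^{-K\delta^2/(8\tau)}\le\alpha$. ∎

## References

Aamand, A., M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou (2026): "A Good Way to Find Good Hypotheses," arXiv:2612.03066.

Babichenko, Y., S. Barman, and R. Peretz (2017): "Empirical Distribution of Equilibrium Play and Its Testing Application," *Mathematics of Operations Research*, 42.

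Bergemann, D. and S. Morris (2016): "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games," *Theoretical Economics*, 11.

Birgé, L. (1983): "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65.

Blackwell, D. (1956): "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific Journal of Mathematics*, 6.

Bousquet, O., M. Braverman, K. Efremenko, G. Kol, and S. Moran (2021): "Statistically Near-Optimal Hypothesis Selection," arXiv:2108.07880.

Bousquet, O., D. Kane, and S. Moran (2019): "The Optimal Approximation Factor in Density Estimation," *COLT*.

Foster, D. P. and R. V. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85.

Galichon, A. and M. Henry (2011): "Set Identification in Models with Multiple Equilibria," *The Review of Economic Studies*, 78.

Hardt, M. and G. N. Rothblum (2010): "A Multiplicative Weights Mechanism for Privacy-Preserving Data Analysis," *FOCS*.

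Hardt, M. and J. Ullman (2014): "Preventing False Discovery in Interactive Data Analysis Is Hard," *FOCS*.

Kaido, H. and Y. Zhang (2019): "Robust Likelihood Ratio Tests for Incomplete Economic Models," Working Paper.

Kale, S., A. Shaeiri, and K. Talwar (2026): "Statistically Optimal and Near Linear Time Hypothesis Selection," arXiv:2611.30003.

Le Cam, L. (1973): "Convergence of Estimates under Dimensionality Restrictions," *The Annals of Statistics*, 1.

Li, L. and M. Henry (2026): "Finite-Sample Inference in Partially Identified and Incomplete Models," arXiv:2204.00473.

Lomys, N. and L. Magnolfi (2024): "Estimation of Games under No Regret: Structural Econometrics for AI," CSEF Working Paper 739.

Lomys, N., L. Magnolfi, and C. Roncoroni (2021): "Estimation of Games under No Regret," Working Paper.

Magnolfi, L. and C. Roncoroni (2023): "Estimation of Discrete Games with Weak Assumptions on Information," *The Review of Economic Studies*, 90.

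Nekipelov, D., V. Syrgkanis, and E. Tardos (2015): "Econometrics for Learning Agents," *EC*.

Shamir, A. (1979): "How to Share a Secret," *Communications of the ACM*, 22.

Syrgkanis, V., E. Tamer, and J. Ziani (2018): "Inference on Auctions with Weak Assumptions on Information," arXiv:1710.03830.

Vovk, V., A. Takemura, and G. Shafer (2005): "Defensive Forecasting," *AISTATS*.
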